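# Empirical Bayes Denoising Slows From $1/n$ to $\sqrt{D/n}$ as the Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes methods learn a denoiser from noisy samples alone. For signals in a ball of $\mathbb R^D$ observed in Gaussian noise, the excess risk over the Bayes denoiser, called the regret, is known to be $1/n$ up to logarithms when $D$ is fixed. These guarantees contain a factor $(\log n)^{O(D)}$ and become vacuous already in logarithmic dimension. We determine the minimax regret for a ball of fixed radius in every dimension $D\le n$, up to a factor $n^{o(1)}$. It is $n^{-1+o(1)}$ for $D\le\log n$, and $n^{-b/(2b-1)+o(1)}$ for $D=(\log n)^b$ with $b>1$. In polynomial dimension it is $\sqrt{D/n}$ up to constants. We also let the radius grow. When $D\gg\log n$ we find the exact exponent, which changes form at squared radius $\frac12\log(n/D)$ and vanishes at $2\log(n/D)$. The same rates hold for estimating a Gaussian mixture with arbitrarily many components in squared Hellinger distance.

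## 1 Introduction

Images, spectra and other scientific measurements are often high-dimensional and available only in noisy form. The best denoiser for such data is the posterior mean, which depends on the unknown distribution of the clean signals. Robbins [1] observed that this denoiser can be learned from the noisy data themselves. The price of learning it is measured by the *regret*, the excess squared error over an oracle that knows the signal distribution.

In fixed dimension this price is very small. With $n$ samples, the regret is $1/n$ up to logarithms, even though the signal distribution is an arbitrary measure on a ball [2, 3]. However, the power of the logarithm grows linearly with the dimension $D$. The existing bounds therefore do not say whether a denoiser in dimension $\log n$ or $\sqrt n$ can be learned at a nearly parametric rate, at a slower rate, or not at all.

We answer this question with matching upper and lower bounds.

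> **Results (sketch).** The noise is standard Gaussian, signals have norm at most $\rho$, and $N=n/D$.
>
> | Radius | Dimension | Minimax regret |
> |---|---|---|
> | fixed | $D\le\log n$ | $n^{-1+o(1)}$ |
> | fixed | $D=(\log n)^b$, $b>1$ | $n^{-b/(2b-1)+o(1)}$ |
> | fixed | $n^{\tau}\le D\le n$ | $\Theta(\sqrt{D/n})$ |
> | $\rho^2=2\beta\log N$, $0<\beta\le\frac14$ | $\log n\ll D\le n^{1-\tau}$ | $N^{-(1/2-\beta)+o(1)}$ |
> | $\rho^2=2\beta\log N$, $\frac14\le\beta\le1$ | $\log n\ll D\le n^{1-\tau}$ | $N^{-(1-\sqrt\beta)^2+o(1)}$ |

Thus the nearly parametric rate is lost just beyond logarithmic dimension. Nevertheless, for bounded signals, $n\gg D$ samples always suffice for vanishing regret, without any structural assumption.

The analysis has two main ingredients beyond moment estimation. The first is a dimension-free bound on the components of an arbitrary Gaussian mixture relative to the mixture itself. It gives sparse approximations with the correct exponent in the radius. The second is a reduction that embeds a linear regression problem inside the denoising problem. All our lower bounds follow from this one reduction.

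## 2 Relation to the Literature

Jiang and Zhang [2] proved a nearly parametric regret bound in dimension one. Saha and Guntuboyina [3] extended it to $\mathbb R^D$, and Soloff, Guntuboyina and Sen [4] to heteroscedastic noise. These are the closest earlier results. For bounded signals they have the form $C_D(\log n)^{O(D)}/n$, which gives nothing once $D$ exceeds a constant multiple of $\log n/\log\log n$. Polyanskiy and Wu [5] proved the lower bound $(\log n/\log\log n)^2/n$ in dimension one. Chen and Wu [6] recently sharpened the comparison between regret and Hellinger distance. Our comparison, Lemma C.4, adapts the derivative recursion of [2] so that the dimension disappears. It does not aim at the best logarithm.

For density estimation, fixed-dimensional rates are studied in [7, 8], and Jia, Polyanskiy and Wu [9] characterize them by metric entropy. High-dimensional results usually bound the number of components [10, 11]. With a fixed number of components, the squared Hellinger rate is $D/n$ [10]. We show that in polynomial dimension it becomes $\sqrt{D/n}$ when this restriction is removed. Projection onto the set of valid moments comes from Wu and Yang [12], and moment tensors are the main tool of [10].

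Upper bounds of order $n^{-1/2}$ for mixture densities go back to Li and Barron [13] and Rakhlin, Panchenko and Mukherjee [14], under boundedness conditions on density ratios. The underlying sampling argument is Maurey's [15], known in information theory as soft covering [16, 17]. We use it too. Our contribution to this step is to evaluate its constant uniformly over Gaussian mixtures.

Romanov, Bendory and Ordentlich [18] showed that channel capacity governs the recovery of random mixture centers. The same capacity appears for regret in Theorem 4.3(iii). The exponent in Theorem 4.3(i) traces the same curve as the detection boundary for sparse normal mixtures [19, 20].

## 3 Problem Formulation

Let $\mathcal P_\rho$ be the set of probability measures on $\{\theta\in\mathbb R^D:|\theta|\le\rho\}$. For an unknown $G\in\mathcal P_\rho$ we observe
$$Y_i=\theta_i+Z_i,\qquad \theta_i\sim G,\quad Z_i\sim\mathcal N(0,I_D),\qquad i=1,\dots,n,$$
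with all $\theta_i,Z_i$ independent. Any other known noise level reduces to this one by scaling. Throughout, $n\ge2$, $1\le D\le n$, $1\le\rho\le n$ and $N=n/D$.

Let $\gamma$ be the standard Gaussian measure and $\phi$ its density. Define
$$e_\theta(y)=e^{\langle\theta,y\rangle-|\theta|^2/2},\qquad L_G=\int e_\theta\,dG,\qquad f_G=L_G\,\phi .$$
The observations have density $f_G$. The Bayes denoiser is $\delta_G(y)=\mathbb E[\theta\mid Y=y]=\nabla\log L_G(y)$.

Suppose a denoiser $\hat\delta$ is learned from the sample and applied to a fresh observation. Its mean squared error exceeds that of $\delta_G$ by $\mathbb E\int|\hat\delta-\delta_G|^2f_G$. We study the minimax regret and the minimax density estimation risk,
$$\mathsf R=\inf_{\hat\delta}\sup_{G\in\mathcal P_\rho}\mathbb E\int|\hat\delta-\delta_G|^2f_G,\qquad \mathsf H=\inf_{\hat f}\sup_{G\in\mathcal P_\rho}\mathbb E\,H^2(\hat f,f_G),$$
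where $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. "Both risks" means $\mathsf R$ and $\mathsf H$. They are nondecreasing in $\rho$.

We write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. The orthonormal Hermite polynomials are $h_m$ in one variable and $h_\alpha$ in $D$ variables. The moment tensors are $M_m(G)=\int\theta^{\otimes m}dG$. Constants $c,C>0$ are absolute unless a dependence is indicated, and may change between lines.

## 4 Main Result: The Regret in Every Dimension

The rate is described by
$$K_m=\binom{D+m-1}{m},\qquad \psi_m=\min\left\{\frac{K_m}{n},\ \sqrt{\frac{D\rho^{2m}}{m!\,n}}\right\},\qquad \Psi=\max_{m\ge1}\psi_m .$$
The two terms in $\psi_m$ correspond to two ways of estimating the $m$-th moment tensor. Algorithm 1 uses the better one at each degree.

> **Algorithm 1 (MomentProjection).** Input: $Y_1,\dots,Y_n$ and $\rho$.
>
> 1. For each $m$ with $\psi_m=K_m/n$, let $\hat M_m$ be the symmetric tensor whose entries for the monomial $\theta^\alpha$ equal $\sqrt{\alpha!}\,n^{-1}\sum_i h_\alpha(Y_i)$.
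> 2. For every other $m$, take a $1/(2m)$-net $\mathcal U_m$ of the unit sphere with at most $(1+4m)^D$ points. Put $s_m^2=3^me^{\rho^2/2}$ and $\ell_m=\log(2|\mathcal U_m|)$. For $u\in\mathcal U_m$, let $\hat a(u)$ be the average of the values $h_m(\langle u,Y_i\rangle)$, each clipped at $\pm s_m\sqrt{n/\ell_m}$. Choose $\hat M_m\in\{M_m(G'):G'\in\mathcal P_\rho\}$ to minimize $\max_u|\langle\hat M_m,u^{\otimes m}\rangle/\sqrt{m!}-\hat a(u)|$.
> 3. Choose $\hat G\in\mathcal P_\rho$ to minimize $\sum_{m\ge1}6^m\|M_m(\hat G)-\hat M_m\|_F^2/m!$.
>
> Output: $\delta_{\hat G}$ and $f_{\hat G}$.

**Theorem 4.1 (Minimax regret for bounded signals).**

**Part I (Polynomial dimension).** For every $\rho\ge1$ and $\tau\in(0,1)$, whenever $n^\tau\le D\le n$,
$$c_\tau\sqrt{D/n}\ \le\ \mathsf R,\ \mathsf H\ \le\ C_\rho\sqrt{D/n}.$$
The upper bound holds for every $D$.

**Part II (Every dimension).** Let $n\to\infty$, with $\rho^2=o(\log n)$ and any sequence of dimensions $1\le D\le n$. Then both risks equal $n^{o(1)}\Psi$.

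Algorithm 1 attains the upper bounds in both parts.

The passage from $1/n$ to $1/\sqrt n$ takes place in polylogarithmic dimension.

**Corollary 4.2 (Polylogarithmic dimension).** Suppose $D=(\log n)^{b+o(1)}$ and $\rho^2=(\log n)^{a+o(1)}$, with $b\ge0$ and $0\le a<1$. Both risks equal $n^{-1+o(1)}$ if $b\le1$. If $b>1$, they equal
$$n^{-\frac{b-a}{2b-1-a}+o(1)} .$$

When $\rho^2$ is of order $\log n$, factors such as $e^{\rho^2}$ affect the exponent. We then use a different estimator, which selects among mixtures with a prescribed number of components.

**Theorem 4.3 (Minimax regret for large signals).** Let $n\to\infty$.

(i) Suppose $D/\log n\to\infty$, $D\le n^{1-\tau}$ for a fixed $\tau>0$, and $\rho^2/(2\log N)\to\beta\in(0,\infty)$. Both risks equal $N^{-\kappa(\beta)+o(1)}$, where
$$\kappa(\beta)=\begin{cases}\frac12-\beta,&\beta\le\frac14,\\ (1-\sqrt\beta)^2,&\frac14\le\beta\le1,\\ 0,&\beta\ge1.\end{cases}$$
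For $\beta>1$ they are bounded away from zero.

(ii) If $D=o(\log n)$ and $\rho^2=O(\log n)$, both risks equal $n^{-1+o(1)}$.

(iii) Suppose $\rho^2/D\to s$ and $(\log n)/D\to R$, with $s,R\in(0,\infty)$. If $R>\frac12\log(1+s)$, both risks tend to zero exponentially in $D$. If $R<\frac12\log(1+s)$, both are bounded away from zero.

## 5 Framework of Analysis and Proof Ideas

### 5.1 Decomposition of the Regret into Moment Errors

Up to factors $e^{C\rho^2}$ and $C^m$, both losses are bounded by the sum over $m$ of $\|M_m(\hat G)-M_m(G)\|_F^2/m!$. The $m$-th tensor has $K_m$ free entries, which explains the first term in $\psi_m$.

The tensor is also an average of rank-one tensors. Its squared Frobenius error is therefore at most $2\rho^m$ times the largest error in a single direction. Controlling all directions costs a factor $\sqrt{D/n}$, which explains the second term.

### 5.2 A Relative Bound for the Components of a Mixture

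For large radius, we approximate $f_G$ by sampling components from $G$. The Hellinger error depends on the ratios $e_\theta/L_G$, and $L_G$ can be very small. Replacing it by a pointwise lower bound loses in the exponent. Instead we prove that, for every $G\in\mathcal P_\rho$ and $p\in[1,2]$,
$$\int\big\|e_\theta/L_G\big\|_{L^p(f_G)}\,dG(\theta)\le e^{(p-1)\rho^2/2}.$$
This is the value one would get if $L_G$ were identically one. The reason is that $\log L_G$ is convex, so dividing the Gaussian density by a power of $L_G$ keeps it strongly log-concave. Optimizing over $p$ produces $\kappa(\beta)$.

### 5.3 Addresses and Payloads

For the lower bounds, we split a signal into an *address* $v$ with known distribution and a *payload* $w$ of norm at most $1/2$. Given the noisy address, the noisy payload has a strongly log-concave distribution. A Poincaré inequality then shows that any accurate denoiser reveals the regression of the payload on the noisy address.

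We make this regression linear in the unknown parameters. Its difficulty is controlled by a Gram matrix, and different choices of addresses give the different regimes.

## 6 Discussion, Limitations, and Future Work

For a fixed radius, Theorem 4.1 gives the exponent of the minimax regret in every dimension, and its order in polynomial dimension. Below polynomial dimension it leaves a factor $n^{o(1)}$. In particular, it does not improve the logarithms known for fixed $D$.

Among radii with $\rho^2=O(\log n)$, one regime is only partly resolved. When $D$, $\rho^2$ and $\log n$ all have the same order, we locate the threshold for vanishing regret but do not determine the exponent above it.

Our estimators use $\rho$, and their direct implementations take time at least exponential in $D$. We do not know which of these rates can be attained in polynomial time, or whether nonparametric maximum likelihood attains all of them.

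## A Analyzing the Minimax Risks

We first derive the main results from the bounds in Appendices B–D. The standard facts (E1)–(E7) are collected in Appendix E.

**Proof of Theorem 4.1.** Proposition B.1 bounds both risks by $e^{C\rho^2}\sum_mC^m\psi_m$. The series $\sum_m(C\rho)^m/\sqrt{m!}$ converges, which gives the upper bound in Part I. The lower bound is Proposition D.4.

For Part II, put $\omega=(\log n)/\rho^2\to\infty$ and $m_0=\lceil\log n/\sqrt{\log\omega}\,\rceil=o(\log n)$. For large $n$ and all $m>m_0$,
$$C^m\psi_m\le(eC^2\rho^2/m)^{m/2}\le\omega^{-m/4}.$$
These terms sum to $o(1/n)$, while $\Psi\ge\psi_1=D/n$. So the maximum defining $\Psi$ is attained at some $m\le m_0$, and both risks are at most
$$e^{C\rho^2}(m_0C^{m_0}+1)\Psi=n^{o(1)}\Psi .$$

For the lower bound, we may pass to a subsequence along which $\log D/\log n$ converges. If the limit is zero, apply Proposition D.3 at the maximizing $m$. If it is positive, combine Proposition D.4 with $\Psi\le e^{\rho^2/2}\sqrt{D/n}$. ∎

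**Proof of Corollary 4.2.** Let $b'=\max\{b,1\}$, $x=1/(2b'-1-a)$ and $m_*=\lceil x\log n/\log\log n\rceil$. Stirling's formula gives
$$K_{m_*}=n^{x(b'-1)+o(1)},\qquad \rho^{2m_*}/m_*!=n^{-x(1-a)+o(1)} .$$
Both terms of $\psi_{m_*}$ therefore equal $n^{-x(b'-a)+o(1)}$. The first term is nondecreasing in $m$. The second is decreasing for $m\ge m_*$, since $m_*\ge\rho^2$ for large $n$. Hence $\Psi=n^{-x(b'-a)+o(1)}$. ∎

**Proof of Theorem 4.3.** *(i)* Proposition C.1 gives the upper bound, because
$$\max_{1\le p\le2}\{1-1/p-(p-1)\beta\}=\kappa(\beta).$$
The maximizer is $\beta^{-1/2}$ clipped to $[1,2]$. Proposition D.5 gives the lower bound for $\beta\ne1$. The case $\beta=1$ follows by monotonicity in $\rho$.

*(ii)* Let $m=\lceil B\log n\rceil$. By Carathéodory's theorem, every $G\in\mathcal P_\rho$ has the same moments up to degree $m$ as some $G'\in\mathcal P_\rho$ with at most $\binom{D+m}{m}=n^{o(1)}$ atoms. For a sufficiently large constant $B$, Lemma B.2 gives
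$$H^2(f_G,f_{G'})\le4e^{4\rho^2}\sum_{j>m}(6\rho^2)^j/j!\le1/n .$$
Lemma C.5 gives the upper bound. The lower bound is (D.2).

*(iii)* Put $I=\frac12\log(1+s)$. Suppose first that $R<I$. The Gaussian channel coding theorem [25] provides, for large $D$, a set of $n$ points in $\mathbb R^{D-1}$ of squared norm at most $\rho^2-\frac14$ whose average decoding error in standard Gaussian noise tends to zero. Apply Lemma D.2 with $r=1$.

Now suppose $R=I+4\epsilon$ with $\epsilon>0$. Let $g$ be the density of $\mathcal N(0,(1+\rho^2/D)I_D)$. For $Y=\theta+Z$,
$$\log\frac{\phi(Y-\theta)}{g(Y)}=\frac D2\log\Big(1+\frac{\rho^2}{D}\Big)-\frac{|Z|^2}2+\frac{|\theta+Z|^2}{2(1+\rho^2/D)} .$$
By Gaussian and chi-square tail bounds, this exceeds $D(I+\epsilon)$ with exponentially small probability, uniformly over $|\theta|\le\rho$. Markov's inequality gives $\mathbb P(g(Y)>e^{\epsilon D}f_G(Y))\le e^{-\epsilon D}$. Thus
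$$\zeta=\mathbb P\big(e_\theta(Y)/L_G(Y)>e^{D(I+2\epsilon)}\big)$$
is exponentially small, uniformly in $G$.

Let $G_k$ be the empirical measure of $k=\lceil e^{D(I+3\epsilon)}\rceil$ independent draws from $G$. Split each ratio $e_\theta/L_G$ according to whether it exceeds $e^{D(I+2\epsilon)}$. Bound the large part by its mean and the small part by its variance. This gives
$$\mathbb E\int|f_{G_k}-f_G|\le2\zeta+\sqrt{e^{D(I+2\epsilon)}/k}.$$
Since $H^2$ is at most the $L^1$ distance, Lemma C.5 completes the proof. ∎

## B The "Moment" Subproblem

**Proposition B.1.** The regret and the expected squared Hellinger error of Algorithm 1 are at most $e^{C\rho^2}\sum_{m\ge1}C^m\psi_m$.

**Proof.** Consider the Hilbert space of tensor sequences with squared norm $\sum_m6^m\|T_m\|_F^2/m!$. The moment sequences of $\mathcal P_\rho$ form a compact convex subset. By Lemma B.3, the expected squared distance from $(\hat M_m)$ to $(M_m(G))$ is at most $e^{\rho^2}\sum_mC^m\psi_m<\infty$. Step 3 projects onto the subset, which does not increase this distance. Now apply Lemma B.2. ∎

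**Lemma B.2 (Moments control both losses).** For $G,G'\in\mathcal P_\rho$,
$$H^2(f_G,f_{G'})+\int|\delta_G-\delta_{G'}|^2f_G\le e^{4\rho^2}\sum_{m\ge1}\frac{6^m}{m!}\|M_m(G)-M_m(G')\|_F^2 .$$

**Proof.** Let $F=L_G-L_{G'}$, and let $F_m$ be its Hermite component of degree $m$. By (E1), $\|F_m\|_2^2=\|M_m(G)-M_m(G')\|_F^2/m!$.

We have $L_G(\delta_G-\delta_{G'})=\nabla F-F\delta_{G'}$ and $|\delta_{G'}|\le\rho$. Also $H^2\le\int F^2/L_G\,d\gamma$. The left side of the claim is therefore at most
$$\int\frac{2|\nabla F|^2+(2\rho^2+1)F^2}{L_G}\,d\gamma\le\|1/L_G\|_2\Big(2\sum_i\|\partial_iF\|_4^2+(2\rho^2+1)\|F\|_4^2\Big).$$
By (E2), $\|1/L_G\|_2\le e^{2\rho^2}$. By (E3) and the identity $\sum_i\|\partial_iF_m\|_2^2=m\|F_m\|_2^2$, the bracket is at most $(2\rho^2+2)\sum_mm3^m\|F_m\|_2^2$. Finally, $m\le2^m$ and $2\rho^2+2\le e^{2\rho^2}$. ∎

**Lemma B.3 (Estimating one tensor).** For every $m\ge1$,
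$$\mathbb E\|\hat M_m-M_m(G)\|_F^2/m!\le C^me^{\rho^2}\psi_m .$$

**Proof.** Write $T=\hat M_m-M_m(G)$. By (E3), the variables $h_\alpha(Y)$ with $|\alpha|=m$ and $h_m(\langle u,Y\rangle)$ with $|u|=1$ have second moment at most $s_m^2$.

In Step 1, $\mathbb Eh_\alpha(Y)=\int\theta^\alpha dG/\sqrt{\alpha!}$ and $\|T\|_F^2/m!=\sum_\alpha T_\alpha^2/\alpha!$. There are $K_m$ multi-indices, so the expected error is at most $s_m^2K_m/n$.

In Step 2, $h_m(\langle u,Y\rangle)$ has mean $a(u)=\langle M_m(G),u^{\otimes m}\rangle/\sqrt{m!}$. Clipping changes this mean by at most $s_m\sqrt{\ell_m/n}$. By (E6),
$$\mathbb E\max_{u\in\mathcal U_m}|\hat a(u)-a(u)|\le Cs_m\sqrt{\ell_m/n}\le Cs_m\sqrt{mD/n}.$$
The true tensor is feasible in Step 2. The triangle inequality and (E7) then give $\mathbb E\|T\|_{\rm op}\le Cs_m\sqrt{m!\,mD/n}$. Since $\hat M_m=M_m(G')$ for some $G'\in\mathcal P_\rho$,
$$\|T\|_F^2=\int\langle T,\theta^{\otimes m}\rangle\,d(G'-G)\le2\rho^m\|T\|_{\rm op}.$$
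Take expectations and divide by $m!$. ∎

## C The "Sparse Approximation" Subproblem

Let $\omega_k$ be the supremum, over $G\in\mathcal P_\rho$, of the smallest value of $H^2(f_G,f_{G'})$ among $G'\in\mathcal P_\rho$ with at most $k$ atoms. For $p\in[1,2]$, write $A=e^{(p-1)\rho^2/2}$.

**Proposition C.1.** For every $p\in[1,2]$, both risks are at most $C\rho^2(\log n)^3\,A\,N^{-(1-1/p)}$.

**Proof.** Take $k=\lceil AN^{1/p}\rceil$ in Lemmas C.3 and C.5. Both $k^{1-p}A^p$ and $k/N$ are at most $2AN^{1/p-1}$. ∎

**Lemma C.2 (Relative bound).** Let $G\in\mathcal P_\rho$ and $a(\theta)=\|e_\theta/L_G\|_{L^p(f_G)}$. Then $\int a\,dG\le A$.

**Proof.** Put $W=\int L_G^{1-p}d\gamma$, which is finite by (E2), and $d\mu=W^{-1}L_G^{1-p}d\gamma$. The function $\log L_G$ is convex. Hence $\mu$ and all its exponential tilts have potentials with Hessian at least $I_D$.

By (E4), $\Lambda(t)=\log\int e^{t\langle\theta,y\rangle}d\mu$ satisfies $\Lambda''\le\rho^2$. So $\Lambda(t)-t^2\rho^2/2$ is concave and vanishes at zero. It follows that $\Lambda(p)/p\le\Lambda(1)+(p-1)\rho^2/2$, that is,
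$$\|e_\theta\|_{L^p(\mu)}\le A\|e_\theta\|_{L^1(\mu)} .$$
Since $a(\theta)=W^{1/p}\|e_\theta\|_{L^p(\mu)}$, integration over $G$ gives
$$\int a\,dG\le AW^{1/p}\|L_G\|_{L^1(\mu)}\le AW^{1/p}\|L_G\|_{L^p(\mu)}=A\Big(\int L_G\,d\gamma\Big)^{1/p}=A.\qquad∎$$

**Lemma C.3 (Approximation in any dimension).** We have $\omega_k\le16\,k^{1-p}A^p$.

**Proof.** Note that $a\ge1$, and let $\bar a=\int a\,dG$. Draw $\theta_1,\dots,\theta_k$ independently from $a\,dG/\bar a$. Put
$$X_j=\frac{\bar a}{a(\theta_j)}\,\frac{e_{\theta_j}}{L_G},\qquad \bar X=\frac1k\sum_jX_j .$$
Then $\mathbb EX_j(y)=1$ for each $y$, and $\|X_j\|_{L^p(f_G)}=\bar a\le A$. Symmetrization and $p\le2$ give, for each $y$,
$$\mathbb E\Big|\sum_j(X_j-1)\Big|^p\le2^p\,\mathbb E\Big(\sum_jX_j^2\Big)^{p/2}\le4\sum_j\mathbb EX_j^p .$$
For $x\ge0$ we have $(\sqrt x-1)^2\le\min\{|x-1|,|x-1|^2\}\le|x-1|^p$. So some realization satisfies
$$\int\big(\sqrt{\bar Xf_G}-\sqrt{f_G}\big)^2\le4k^{1-p}A^p .$$
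The function $\bar Xf_G$ is a positive combination of $k$ Gaussian densities. Normalizing its square root in $L^2(dy)$ at most doubles the distance to the unit vector $\sqrt{f_G}$. ∎

**Lemma C.4 (From Hellinger distance to regret).** For $G,G'\in\mathcal P_\rho$ and every integer $J\ge1$,
$$\int|\delta_G-\delta_{G'}|^2f_G\le C\rho^2\big(J^2H^2(f_G,f_{G'})+9^{-J}\big).$$

**Proof.** Let $F=L_G-L_{G'}$, which we may assume is not identically zero. Put $S=L_G+L_{G'}$, $d\mu=d\gamma/S$, and $a_j^2=\int\|\nabla^jF\|_F^2\,d\mu$. Then $a_0^2\le2H^2$. Since $\nabla^jF=\int\theta^{\otimes j}e_\theta\,d(G-G')$ has norm at most $\rho^jS$, we also have $a_j^2\le2\rho^{2j}$.

The potential of $\mu$ is $|y|^2/2+\log S$ up to a constant. The Hessian of $\log S$ is a posterior covariance, so the Hessian of the potential is at most $(1+\rho^2)I_D\preceq4\rho^2I_D$. Apply the two identities in (E4) to every entry of $\nabla^{j-1}F$, sum, and use Cauchy–Schwarz. This gives
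$$a_j^2\le a_{j-1}\big(a_{j+1}^2+4\rho^2a_j^2\big)^{1/2}\le a_{j-1}(a_{j+1}+2\rho a_j).$$
The integrations by parts are valid because all factors other than the Gaussian density grow at most exponentially.

Thus $a_{j+1}/a_j\ge a_j/a_{j-1}-2\rho$ whenever the denominators are positive. Suppose $a_1>(2J+3)\rho a_0$. By induction, $a_{j+1}\ge3\rho a_j>0$ for $1\le j\le J$, and so $(3\rho)^Ja_1\le a_{J+1}\le\sqrt2\rho^{J+1}$. In all cases, therefore,
$$a_1\le(2J+3)\rho a_0+\sqrt2\,\rho\,3^{-J}.$$
Finally, $S(\delta_G-\delta_{G'})=2\nabla F-F(\delta_G+\delta_{G'})$. Hence $\int|\delta_G-\delta_{G'}|^2S\,d\gamma\le8a_1^2+8\rho^2a_0^2$, and $L_G\le S$. ∎

**Lemma C.5 (From approximation to estimation).** For every $k\ge1$, both risks are at most
$$C\rho^2(\log n)^2\Big(\omega_k+\frac{kD\log n}{n}\Big).$$

**Proof.** Restrict the atoms to a $1/n$-net of the ball, with at most $(3\rho n)^D$ points. Restrict the weights to a $1/n$-net of the simplex in $\ell_1$, with at most $(3n)^k$ points. This changes any $k$-component mixture by at most $2/n$ in $L^1$, and leaves a family of log-cardinality at most $CkD\log n$.

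By (E5), there is an estimator $\hat G\in\mathcal P_\rho$ with $\mathbb EH^2(f_{\hat G},f_G)\le C(\omega_k+kD\log n/n)$. Apply Lemma C.4 with $J=\lceil\log n\rceil$. ∎

## D Controlling the Risks from Below

### D.1 Reduction to Linear Regression

Write $D=d+r$, $\theta=(v,w)\in\mathbb R^d\times\mathbb R^r$, and $y=(x,z)$. Fix a finitely supported distribution $\nu$ for $v$ with $|v|^2\le\rho^2-\frac14$. Let $X$ be the noisy observation of $v$.

The unknown parameter is $\xi=(\xi_1,\dots,\xi_k)$, where each $\xi_j$ lies in $[-b,b]^r$ and $b=1/(2\sqrt r)$. In particular $|\xi_j|\le\frac12$. We use two families $G_\xi\in\mathcal P_\rho$.

**(a) Moving payload.** The measure $\nu$ is supported on $v_1,\dots,v_k$ and possibly one further point $v_0$. Set $w=\xi_j$ when $v=v_j$ with $j\ge1$, and $w=0$ when $v=v_0$. Put $g_j(x)=\mathbb P(v=v_j\mid X=x)$.

**(b) Reweighted payload.** Here $r=1$, and $\chi_1,\dots,\chi_k$ are functions with $\sum_j|\chi_j(v)|\le1$. Given $v$, let $w\in\{\pm\frac12\}$ have mean $\sum_j\xi_j\chi_j(v)$. Put $g_j(x)=\mathbb E[\chi_j(v)\mid X=x]$.

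In both families the law of $X$ does not depend on $\xi$, and
$$\mu_\xi(x):=\mathbb E[w\mid X=x]=\sum_jg_j(x)\xi_j .$$
Let $\Sigma$ be the $k\times k$ matrix with entries $\mathbb E\,g_i(X)g_j(X)$.

**Lemma D.1 (Reduction).** For either family,
$$\min\{\mathsf R,\mathsf H\}\ \ge\ c\,\frac{(\operatorname{tr}\Sigma^{1/2})^2}{k+(n/r)\operatorname{tr}\Sigma}.\tag{D.1}$$

**Proof.** Write $f_\xi(x,z)=f_\nu(x)q_\xi(z\mid x)$. Each $q_\xi(\cdot\mid x)$ is a Gaussian mixture with centers in the ball of radius $\frac12$ and mean $\mu_\xi(x)$.

*Step 1: either loss controls the parameter.* Fix $x$. Let $q,q'$ be the conditional densities for $\xi,\xi'$, and let $\bar q=(q+q')/2$. Posterior covariances under $\bar q$ are at most $\frac14I_r$, so $-\nabla^2\log\bar q\succeq\frac34I_r$. By (E4), $\bar q$ satisfies a Poincaré inequality with constant $\frac43$.

The function $u=(q-q')/(q+q')$ has mean zero under $\bar q$, and $\mu_\xi(x)-\mu_{\xi'}(x)=2\int z\,u\,\bar q$. Unit linear functions have variance at most $\frac43$ under $\bar q$, so Cauchy–Schwarz gives
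$$|\mu_\xi(x)-\mu_{\xi'}(x)|^2\le\tfrac{16}3\int u^2\bar q .$$
The last integral is at most $H^2(q,q')$. Moreover, $\nabla u=2qq'(q+q')^{-2}\nabla\log(q/q')$, so the Poincaré inequality gives
$$\int u^2\bar q\le\tfrac43\int|\nabla u|^2\bar q\le\tfrac23\int|\nabla\log(q/q')|^2\min\{q,q'\}.$$
Here $\nabla_z\log(q/q')$ is the second block of $\delta_{G_\xi}-\delta_{G_{\xi'}}$.

Given an estimate, let $\ell(\xi)$ denote either $H^2(\hat f,f_\xi)$ or $\int|\hat\delta-\delta_{G_\xi}|^2f_\xi$. Integrating over $x$ and using the triangle inequality, we obtain
$$\|\xi-\xi'\|_\Sigma^2:=\mathbb E|\mu_\xi(X)-\mu_{\xi'}(X)|^2\le C\big(\ell(\xi)+\ell(\xi')\big).$$
We may assume $|\hat\delta|\le\rho$, so that $\ell$ is continuous. A minimizer $\hat\xi$ of $\ell$ then satisfies $\|\hat\xi-\xi\|_\Sigma^2\le C\ell(\xi)$ for every $\xi$.

*Step 2: Fisher information.* By (E2), $q_\xi(z\mid x)\ge e^{-1/8}\phi(z-\mu_\xi(x))$. For $|w-\mu|\le1$, completing the square gives
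$$\int\frac{\phi(z-w)^2}{\phi(z-\mu)}\,dz\le e,\qquad\int\frac{\phi(z-w)^2}{\phi(z-\mu)}\,|z-w|^2dz\le e(r+1).$$
In family (a), $\nabla_{\xi_j}q_\xi=g_j(x)\phi(z-\xi_j)(z-\xi_j)$. In family (b), $\partial_{\xi_j}q_\xi=g_j(x)[\phi(z-\frac12)-\phi(z+\frac12)]$. In both cases, the Fisher information of one observation has trace at most $Cr\operatorname{tr}\Sigma$.

*Step 3: the van Trees argument* [21]. Give the $kr$ coordinates of $\xi$ independent priors with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. Each has Fisher information $\pi^2/b^2=4\pi^2r$. Let $U$ be the gradient in $\xi$ of the log joint density of $\xi$ and the sample. Then
$$\mathbb E|U|^2\le4\pi^2kr^2+Cnr\operatorname{tr}\Sigma .$$
The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\hat\xi-\xi)U^\top]=I_{kr}$. Therefore
$$r\operatorname{tr}\Sigma^{1/2}=\mathbb E\big\langle(\Sigma^{1/2}\otimes I_r)(\hat\xi-\xi),U\big\rangle\le\big(\mathbb E\|\hat\xi-\xi\|_\Sigma^2\big)^{1/2}\big(\mathbb E|U|^2\big)^{1/2}.$$
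Combine this with Step 1. ∎

Taking family (b) with $v=0$, $k=1$ and $\chi_1=1$ gives
$$\min\{\mathsf R,\mathsf H\}\ge c/n.\tag{D.2}$$

**Lemma D.2 (Decodable addresses).** Suppose $\nu$ is uniform on $k\ge n/r$ points, and $v$ can be recovered from $X$ with probability at least $\frac12$. Then both risks are at least $c$.

**Proof.** Use family (a). We have $1\ge\operatorname{tr}\Sigma\ge(\mathbb E\max_jg_j(X))^2\ge\frac14$. The entries of $\Sigma$ are nonnegative and each row sums to $1/k$, so its eigenvalues are at most $1/k$. Hence $\operatorname{tr}\Sigma^{1/2}\ge\sqrt k\operatorname{tr}\Sigma\ge\sqrt k/4$. Apply (D.1). ∎

### D.2 Parity Addresses

**Proposition D.3.** For every $m\ge1$, both risks are at least $c\,e^{-2\rho^2}C^{-m}D^{-1/2}\psi_m$.

**Proof.** Let $d=D-1$ and $t^2=\rho^2/(2m)$. Then $\rho^{2m}/m!\le(2e)^mt^{2m}$. If $nt^{2m}<1$, the claim follows from (D.2). It also follows if $m>d$, because then $K_m\le4^m$. In the remaining case, $K_m\le(2ed/m)^m\le(2e)^m\binom dm$. Put
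$$k=\min\Big\{\binom dm,\ \big\lfloor\sqrt{nt^{2m}}\big\rfloor\Big\}\ge1 .$$

Choose distinct $m$-element subsets $S_1,\dots,S_k$ of $\{1,\dots,d\}$. To draw $v$, choose $j$ uniformly, put independent uniform values $\pm t$ on $S_j$, and put zero elsewhere. Then $|v|^2=\rho^2/2$. Use family (b) with
$$\chi_j(v)=\mathbf 1\{\operatorname{supp}v=S_j\}\prod_{i\in S_j}\operatorname{sign}(v_i).$$
This gives $g_j=F_j/(kL_\nu)$, where $F_j(x)=\prod_{i\in S_j}e^{-t^2/2}\sinh(tx_i)$.

The function $L_\nu$ is even in every coordinate. For $i\ne j$, the product $F_iF_j$ is odd in some coordinate. Hence $\Sigma$ is diagonal, with $k^2\Sigma_{jj}=\int F_j^2/L_\nu\,d\gamma$.

To bound this from above, use $L_\nu\ge e^{-\rho^2/4}$ and $\|F_j\|_2^2=\sinh(t^2)^m\le t^{2m}e^{\rho^2/2}$. To bound it from below, let $P=\prod_{i\in S_j}x_i$. Then
$$\int F_jP\,d\gamma=t^m,\qquad\int P^2L_\nu\,d\gamma=\mathbb E\prod_{i\in S_j}(1+v_i^2)\le e^{\rho^2/2},$$
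and Cauchy–Schwarz applies. Together these give
$$e^{-\rho^2}t^{2m}\le k^2\Sigma_{jj}\le e^{\rho^2}t^{2m}.$$
Since $k^2\le nt^{2m}$, the right side of (D.1) is at least $ce^{-2\rho^2}k/n$. Finally, $k/n\ge\frac12(2e)^{-m}D^{-1/2}\psi_m$. ∎

### D.3 Nearly Orthogonal Addresses

In this subsection $D\ge2$, $d=\lceil D/2\rceil$ and $r=\lfloor D/2\rfloor$, so $n/r\le3N$. For any $k\le n$ there are unit vectors $u_1,\dots,u_k\in\mathbb R^d$ with
$$|\langle u_i,u_j\rangle|\le\eta:=2\sqrt{\log(2n)/d}\qquad(i\ne j).$$
Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $\rho_0^2=\rho^2-\frac14$, $v_j=\rho_0u_j$ and $e_j=e_{v_j}$. Use family (a), with mass $\frac12$ at $v_0=0$ and mass $1/(2k)$ at each $v_j$. Writing $L=L_\nu$, we have $L\ge\frac12$ and
$$g_j=\frac{e_j}{k+\sum_{i=1}^ke_i},\qquad\Sigma_{ij}=\frac1{4k^2}\int\frac{e_ie_j}{L}\,d\gamma .$$
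For $p\in[1,2]$ we have $g_j\le\min\{1,e_j/k\}\le(e_j/k)^{p-1}$. Hence
$$\operatorname{tr}\Sigma=\frac1{2k}\sum_j\int e_jg_j\,d\gamma\le k^{1-p}e^{p(p-1)\rho_0^2/2}.\tag{D.3}$$
Also, if $k\eta^m\le\frac12$, then for any unit vector $a\in\mathbb R^k$ the function $F=\sum_ja_je_j$ satisfies
$$\|F\|_2^2\ge\|F_m\|_2^2=\frac{\rho_0^{2m}}{m!}\sum_{i,j}a_ia_j\langle u_i,u_j\rangle^m\ge\lambda_m:=\frac{\rho_0^{2m}}{2\,m!}.\tag{D.4}$$

**Proposition D.4.** If $n^\tau\le D\le n$, both risks are at least $c_\tau\sqrt{D/n}$.

**Proof.** By monotonicity, take $\rho=1$. By (D.2), we may assume that $n$ is large in terms of $\tau$, so that $\eta\le n^{-\tau/3}$. Set $k=\lceil\sqrt N\rceil$ and $m=\lceil6/\tau\rceil$. Then $k\eta^m\le\frac12$. For $F$ as in (D.4), Cauchy–Schwarz and (E3) give
$$\int\frac{F^2}{L}\,d\gamma\ge\frac{\|F_m\|_2^4}{\int F_m^2L\,d\gamma}\ge3^{-m}e^{-1/2}\lambda_m .$$
Thus $\Sigma\succeq c_\tau k^{-2}I_k$, and $(\operatorname{tr}\Sigma^{1/2})^2\ge c_\tau$. By (D.3) with $p=2$, the denominator in (D.1) is at most $k+CN/k\le C\sqrt N$. ∎

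**Proposition D.5.** Under the assumptions of Theorem 4.3(i), both risks are at least $N^{-\kappa(\beta)-o(1)}$ if $\beta<1$. They are bounded away from zero if $\beta>1$.

**Proof.** Here $\eta\to0$ and $e^{\rho_0^2}=N^{2\beta+o(1)}$. Write $L_{-j}=k^{-1}\sum_{i\ne j}e_i$.

*Case 1: $0<\beta<\frac14$.* Take $k=\lceil N^{1/2+\beta}\rceil$ and $m=\lceil\rho_0^2\rceil$. For large $n$ we have $k\eta^m\le\frac12$. By (D.4), the Gram matrix $\Gamma$ of the $e_j$ in $L^2(\gamma)$ satisfies $\Gamma\succeq\lambda_mI_k$. Stirling's formula gives $\lambda_m=N^{2\beta+o(1)}$.

Fix $\epsilon>0$ and put $T=N^\epsilon$. Define the positive semidefinite matrix $B$ by $B_{ij}=\int e_ie_j\mathbf 1\{L>T\}\,d\gamma$. Then
$$\Sigma\succeq\frac{\Gamma-B}{4k^2T}.$$
By (E1), $B_{jj}=e^{\rho_0^2}Q_j(L>T)$, where $Q_j=\mathcal N(2v_j,I_d)$. For $T\ge2$, the event $L>T$ requires $e_j>k$ or $L_{-j}>T$.

Under $Q_j$, the variable $\log e_j$ is $\mathcal N(\frac32\rho_0^2,\rho_0^2)$. Since $3\beta<\frac12+\beta$, we get $Q_j(e_j>k)\le N^{-c_\beta}$. The mean of $L_{-j}$ under $Q_j$ is at most $e^{2\eta\rho_0^2}=N^{o(1)}$, so $Q_j(L_{-j}>T)\le N^{-\epsilon+o(1)}$.

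It follows that $\operatorname{tr}B\le k\lambda_m/4$ for large $n$. So at most $k/2$ eigenvalues of $B$ exceed $\lambda_m/2$. Consequently, at least $k/2$ eigenvalues of $\Sigma$ are at least $\lambda_m/(8k^2T)$, and
$$(\operatorname{tr}\Sigma^{1/2})^2\ge\lambda_m/(32T)=N^{2\beta-\epsilon+o(1)}.$$
By (D.3) with $p=2$, the denominator in (D.1) is at most $N^{1/2+\beta+o(1)}$. Since $\epsilon$ is arbitrary, the claim follows.

*Case 2: $\frac14\le\beta<1$.* Put $t=\sqrt{2\log N}$ and
$$k=\lfloor e^{\rho_0t-\rho_0^2/2}\rfloor=N^{1-\kappa(\beta)+o(1)},\qquad E_j=\{x:\langle u_j,x\rangle\ge t\}.$$
Gaussian tail estimates give $\gamma(E_j)=N^{-1+o(1)}$. For $i\ne j$ and large $n$ they also give
$$\int_{E_j}e_i\,d\gamma\le e^{-(t-\eta\rho_0)^2/2}=N^{-1+o(1)},\qquad\gamma(E_i\cap E_j)\le e^{-t^2/(1+\eta)}=N^{-2+o(1)}.$$
The second bound uses $\langle u_i+u_j,x\rangle\ge2t$ on $E_i\cap E_j$.

On $E_j$ we have $e_j\ge k$, and hence $g_j\ge1/(2+L_{-j})$. The conditional mean of $L_{-j}$ on $E_j$ under $\gamma$ is at most $N^{o(1)}$. Jensen's inequality therefore gives $\int_{E_j}g_j\,d\gamma\ge N^{-1-o(1)}$.

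Let $\mathcal A,\mathcal B:\mathbb R^k\to L^2(\gamma)$ send the $j$-th basis vector to $g_j$ and $\mathbf 1_{E_j}$, respectively. Bounding the row sums of $\mathcal B^*\mathcal B$ gives
$$\|\mathcal B\|^2\le N^{-1+o(1)}+kN^{-2+o(1)}=N^{-1+o(1)}.$$
Since $L\ge\frac12$, we have $\mathcal A^*\mathcal A\preceq2\Sigma$. Duality of the nuclear and operator norms now yields
$$kN^{-1-o(1)}\le\operatorname{tr}(\mathcal B^*\mathcal A)\le\sqrt2\,\|\mathcal B\|\operatorname{tr}\Sigma^{1/2}.$$
So $(\operatorname{tr}\Sigma^{1/2})^2\ge k^2N^{-1-o(1)}$.

Taking $p=\beta^{-1/2}$ in (D.3) gives $\operatorname{tr}\Sigma\le N^{-\kappa(\beta)+o(1)}$. The denominator in (D.1) is thus at most $kN^{o(1)}$. Both risks are at least $kN^{-1-o(1)}=N^{-\kappa(\beta)-o(1)}$.

*Case 3: $\beta>1$.* Take $k=\lceil n/r\rceil\le4N$, and now let $\nu$ be uniform on $v_1,\dots,v_k$. Choose $\epsilon\in(0,\frac12)$ with $(1-2\epsilon)^2\beta>1$. Decode by maximizing $\langle u_j,X\rangle$, and compare each correlation with $(1-\epsilon)\rho_0$. Once $\eta\le\epsilon$, the error probability is at most
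$$e^{-\epsilon^2\rho_0^2/2}+ke^{-(1-2\epsilon)^2\rho_0^2/2}\to0 .$$
Apply Lemma D.2. ∎

## E Supporting Facts

**(E1) Gaussian identities.** We have $\|e_\theta\|_q^q=e^{q(q-1)|\theta|^2/2}$ and $e_\theta^2\,d\gamma=e^{|\theta|^2}d\mathcal N(2\theta,I)$. In particular, $\|L_G\|_2\le e^{\rho^2/2}$. The degree-$m$ Hermite components of $e_\theta$ and $e_{\theta'}$ have inner product $\langle\theta,\theta'\rangle^m/m!$.

**(E2) A pointwise lower bound.** Let $G$ have mean $\mu$ and be supported in the centered ball of radius $\varrho>0$. Jensen's inequality gives $L_G\ge e^{-\varrho^2/2}e_\mu$. Since $\|1/e_\mu\|_2=e^{3|\mu|^2/2}$, it follows that $\|1/L_G\|_2\le e^{2\varrho^2}$.

**(E3) Nelson's hypercontractive inequality** [22]. If $F$ has Hermite components $F_m$, then $\|F\|_4^2\le\sum_m3^m\|F_m\|_2^2$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $m$ satisfies
$$\int P^2L_G\,d\gamma\le3^me^{\rho^2/2}\|P\|_2^2\qquad(G\in\mathcal P_\rho).$$

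**(E4) Brascamp–Lieb inequality and Bochner identity** [22]. Let $d\mu=e^{-V}dy$. If $\mu$ is a probability measure and $\nabla^2V\succeq aI$ with $a>0$, then $\operatorname{Var}_\mu(g)\le a^{-1}\int|\nabla g|^2d\mu$. For $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$, whenever boundary terms vanish,
$$\int|\nabla g|^2d\mu=-\int g\,\mathcal Lg\,d\mu,\qquad\int(\mathcal Lg)^2d\mu=\int\big(\|\nabla^2g\|_F^2+\langle\nabla^2V\,\nabla g,\nabla g\rangle\big)\,d\mu .$$

**(E5) Le Cam–Birgé selection** [23]. For any finite family $\mathcal F$ of densities, there is an $\mathcal F$-valued estimator such that, given $n$ independent samples from any density $f$,
$$\mathbb EH^2(\hat f,f)\le C\Big(\min_{g\in\mathcal F}H^2(g,f)+\frac{\log(2|\mathcal F|)}{n}\Big).$$

**(E6) Bernstein's maximal inequality.** Consider $M$ functions, each bounded by $B$ in absolute value and with variance at most $s^2$. The expected maximum deviation of their $n$-sample means is at most $C(s\sqrt{\ell/n}+B\ell/n)$, where $\ell=\log(2M)$.

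**(E7) Nets for symmetric tensors.** For a symmetric tensor $T$ of order $m$, put $\|T\|_{\rm op}=\max_{|u|=1}|\langle T,u^{\otimes m}\rangle|$. By Banach's theorem [24], this equals the norm of $T$ as a multilinear form. Thus $u\mapsto\langle T,u^{\otimes m}\rangle$ is $m\|T\|_{\rm op}$-Lipschitz on the sphere, and its largest absolute value on a $1/(2m)$-net is at least $\frac12\|T\|_{\rm op}$.
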